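# Adaptive Inverse Reinforcement Learning with an $O(1/t^2)$ Duality Gap at Any Noise Level

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the online recovery of the state weight of a linear quadratic regulator from its optimal gain and a stream of noisy off-policy data. Li, Cao, Liu and Xie obtained a duality gap of order $1/t$ with one interior-point step per sample, assuming a large signal-to-noise ratio, a perturbed Slater condition and a centered starting point. We give a recursion with one Newton step per sample that needs none of these three hypotheses. If the plant is controllable and its system matrices have full rank, the duality gap is $O(1/t^2)$ almost surely, and short-step path following cannot improve this order. For every plant, the learned cost reproduces the expert gain at the rate $t^{-1/2}$. Its distance to the set of true costs is of order $t^{-1/2}$ if that set contains a positive definite matrix, and of order $t^{-1/(4k)}$ otherwise, where $k$ is the size of a Jordan block of the zero dynamics. Analytic examples give local minimax lower bounds of the same orders for every $k$.

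## I. INTRODUCTION

Inverse reinforcement learning (IRL) explains observed behavior by a cost that the behavior minimizes. For the linear quadratic regulator (LQR), the question goes back to Kalman [2], and it reduces to a semidefinite feasibility problem when the plant is known. When the plant is seen only through noisy data, the coefficients of that problem change with each sample. An adaptive method must follow the moving solution at a fixed cost per sample.

Most data-driven results on the inverse LQR (ILQR) problem concern a fixed batch. They include convex formulations [3], [4], off-policy inverse iterations for jump diffusions [5], and perturbation bounds for a finite-horizon problem under an injectivity condition [6]. General interior-point methods for time-varying programs are studied in [7], [8].

The closest work, and to our knowledge the best available for one-step recursions, is that of Li, Cao, Liu and Xie [1]. They minimize a convex residual built from the least-squares model and take one Nesterov–Todd step per sample. Their main result [1, Thm. 2 and Prop. 9] keeps the iterates near the moving central path and gives a duality gap $O(1/t)$. It requires a signal-to-noise ratio (SNR) above a plant-dependent threshold, a Slater point with a noise-dependent margin, and a centered initial point. The gap refers to the estimated problem, so the error on the true plant is left open.

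The order $1/t$ arises in [1] because the model moves by $\eta=O(1/t)$ per sample, and this displacement is charged $\eta/\mu$ against a barrier parameter $\mu$. We show that it need only be charged $\eta/\sqrt\mu$, even when the optimal weights are singular. Our contributions are the following.

- **Convergence (Theorem 1).** For the same semidefinite program and the same neighborhood of the central path as in [1], the duality gap is $O(1/t^2)$. This holds at any noise level and from the starting point $Q=I$, whenever $(A,B)$ is controllable and $A,B$ have full rank. For all other plants, the same algorithm satisfies an $O(1/t)$ bound without a Slater condition.
- **Accuracy on the true plant (Theorems 2 and 3).** We prove an error bound for ILQR whose Hölder exponent is at least $1/(2n-2)$ in dimension $n\ge2$. For general semidefinite systems, the exponent can be $2^{-(n-1)}$ [9], [10]. Convergence rates for the recovered cost and its gain follow.
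- **Sharpness (Propositions 3 and 4).** The order $1/t^2$ is optimal for short-step path following. The rates for the cost are optimal among all estimators in a local minimax sense.

Section II states the problem, and Section III presents and analyzes the algorithm. Section IV treats the true plant. Section V contains the examples, and Section VI concludes.

*Notations:* $\|\cdot\|$ is the Euclidean or Frobenius norm, with inner product $\langle\cdot,\cdot\rangle$. The symmetric $n\times n$ matrices form $\mathbb S^n$, and $\operatorname{sym}X=(X+X^\top)/2$. The superscripts $*$ and $\dagger$ denote the adjoint and the pseudoinverse. For a $p\times q$ matrix, $\underline\sigma$ is the $\min(p,q)$-th singular value. Stable means Schur stable. We write $\xi_t=O_{\mathbb P}(a_t)$ if $\xi_t/a_t$ is bounded in probability.

## II. Problem Formulation

Consider the plant
$$x_{t+1}=A_\star x_t+B_\star u_t+w_t,\qquad x_t\in\mathbb R^n,\ u_t\in\mathbb R^m,$$
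where $\Theta_\star=[A_\star\ B_\star]$ is unknown. For the stage cost $x^\top Qx+\|u\|^2$ with $Q\succeq0$, let $K(Q)$ be the gain given by the stabilizing solution of the algebraic Riccati equation, when that solution exists. An expert gain $K$ is given, and
$$\mathcal Q=\{Q\succeq0:\ K(Q)=K\}$$
is assumed nonempty. Put $z_t=[x_t^\top\ u_t^\top]^\top$ and $\Lambda_t=t^{-1}\sum_{j<t}z_jz_j^\top$.

**Assumption 1.** The sequence $z_t$ is adapted to a filtration $\{\mathcal F_t\}$ with $\mathbb E[w_t\mid\mathcal F_t]=0$. There are $\kappa,M,\lambda_0>0$ such that $\|w_t\|\le\kappa$ and $\|z_t\|\le M$ for all $t$, and $\Lambda_t\succeq\lambda_0I$ for $t\ge t_0$.

**Problem 1.** Given $K$, construct estimates $Q_t\succ0$ that approach $\mathcal Q$, using bounded memory and one Newton system per sample.

**Remark 1.** Bounded data are also assumed in [1, Prop. 8], and the lower bound on $\Lambda_t$ is derived there from input excitation and a large SNR. Assumption 1 places no restriction on the size of $\kappa$ relative to $\lambda_0$.

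Below, $c$ and $C$ are positive constants that may change from line to line. Unless stated otherwise, they depend only on $(\Theta_\star,K,\kappa,M,\lambda_0)$.

## III. Adaptive Off-Policy ILQR at Any Noise Level

We first recall the data-driven program and the Newton step for a fixed model. Section III-C then shows how dual feasible points move with the model, which is the key to the online analysis in Section III-D.

### A. The Data-Driven Program

For a model $\Theta=[A\ B]$ with $F=A-BK$ stable, define
$$P_\Theta(X)=\sum_{j\ge0}(F^\top)^jXF^j,\qquad L_\Theta X=B^\top P_\Theta(X)F,$$
$$r_\Theta(Q)=L_\Theta(Q+K^\top K)-K,\qquad f_\Theta(Q)=\tfrac12\|r_\Theta(Q)\|^2 .$$
With $P=P_\Theta(Q+K^\top K)$, we have $r_\Theta(Q)=B^\top PA-(I+B^\top PB)K$. Hence $r_\Theta(Q)=0$ exactly when $K$ is the Riccati gain for $Q$. This residual is $H_{ux}-H_{uu}K$ in the notation of [1], so $f_\Theta$ is the loss used there.

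The gradient is $\nabla f_\Theta=L_\Theta^*r_\Theta$, and $S=L_\Theta^*Y$ is the unique solution of
$$S-FSF^\top=\operatorname{sym}(BYF^\top).\tag{1}$$
If $Q\succeq0$ and $S=\nabla f_\Theta(Q)\succeq0$, then $\langle Q,S\rangle$ is the duality gap of $\min_{Q\succeq0}f_\Theta$ [1, Prop. 3].

The least-squares model is $\Theta_t=\big(t^{-1}\sum_{j<t}x_{j+1}z_j^\top\big)\Lambda_t^{-1}$. It obeys
$$\Theta_t=\Theta_{t-1}+t^{-1}(x_t-\Theta_{t-1}z_{t-1})z_{t-1}^\top\Lambda_t^{-1}.\tag{2}$$
Write $F_t,L_t,r_t,f_t$ for the objects associated with $\Theta_t$, and let $e_t=\|\Theta_t-\Theta_\star\|$.

**Lemma 1.** For $t>t_0$ and $s>0$,
$$\|\Theta_t-\Theta_{t-1}\|\le C/t,\qquad \mathbb P(e_t>s)\le Ce^{-cts^2}.$$

*Proof.* We have $\Theta_t-\Theta_\star=(t^{-1}\sum_{j<t}w_jz_j^\top)\Lambda_t^{-1}$. Thus $e_t\le\kappa M/\lambda_0$ for $t\ge t_0$, and (2) gives the first bound. The second is the Azuma–Hoeffding inequality, applied to each entry of the sum. ∎

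**Definition 1.** A model is *regular* if
$$\chi(\Theta):=\min\big\{\underline\sigma(F),\ \underline\sigma(B),\ \underline\sigma([B\ FB\ \cdots\ F^{n-1}B])\big\}>0 .$$

If $r_\Theta(Q)=0$ for some $Q\succeq0$, then $A=(I+BB^\top P)F$ with $P\succeq0$, so $A$ and $F$ have the same rank. The true plant is therefore regular exactly when it is controllable and $A_\star,B_\star$ have full rank. Apart from the rank of $B$, regularity is already necessary for the Slater condition of [1], as the next lemma shows.

**Lemma 2.** Let $F$ be stable. There is a matrix $Y_0$ with $L_\Theta^*Y_0\succeq I$ if and only if $F$ is nonsingular and $(F,B)$ is controllable. One can then take $Y_0=B^\top F^{-\top}/\underline\sigma(W)$, where $W$ is the controllability Gramian of $(F,B)$.

*Proof.* By (1), $L_\Theta^*(B^\top F^{-\top})=W$, which proves sufficiency. Conversely, suppose $y\ne0$ satisfies $y^*F=\lambda y^*$, with either $\lambda=0$ or $y^*B=0$. Then $\Pi=\operatorname{Re}(yy^*)$ satisfies $B^\top\Pi F=0$. So $\Pi-F^\top\Pi F=(1-|\lambda|^2)\Pi$ is a nonzero positive semidefinite element of $\ker L_\Theta$, which excludes $L_\Theta^*Y_0\succ0$. ∎

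Fix a closed ball $\mathcal B$ around $\Theta_\star$ on which $F$ is stable. If $\Theta_\star$ is regular, require also $\chi\ge\chi(\Theta_\star)/2$ on $\mathcal B$. The map $\Theta\mapsto L_\Theta$ is smooth, so for $\Theta,\Theta'\in\mathcal B$ and $\eta=\|\Theta'-\Theta\|$,
$$\|L_{\Theta'}-L_\Theta\|\le C\eta,\qquad\|r_{\Theta'}(Q)-r_\Theta(Q)\|\le C\eta(1+\|Q\|).\tag{3}$$

### B. Newton Step for a Fixed Model

For $\mu>0$ and $\nu\ge0$, consider the barrier function $f_\Theta(Q)+\nu\operatorname{Tr}Q-\mu\log\det Q$. Its centrality measure at $Q\succ0$ is
$$\delta(Q;\Theta,\mu,\nu)=\big\|I-\mu^{-1}Q^{1/2}(\nabla f_\Theta(Q)+\nu I)Q^{1/2}\big\| .$$
For $\nu=0$ this is the measure used in [1]. Omitting $\Theta$ from the notation, the Newton direction $\Delta\in\mathbb S^n$ solves the positive definite system
$$L^*L\Delta+\mu Q^{-1}\Delta Q^{-1}=\mu Q^{-1}-\nabla f(Q)-\nu I.\tag{4}$$
Put $D=Q^{-1/2}\Delta Q^{-1/2}$. The following lemma adapts the usual analysis of the primal barrier step (see, e.g., [11]) to a least-squares objective.

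**Lemma 3.**

(a) For every $Y\in\mathbb R^{m\times n}$,
$$\|D\|\le\big\|I-\mu^{-1}Q^{1/2}(L^*Y+\nu I)Q^{1/2}\big\|+\frac{\|Y-r(Q)\|}{\sqrt\mu}.$$

(b) If $\|D\|<1$, then $Q_+=Q+\Delta\succ0$, and
$$\delta(Q_+;\Theta,\mu,\nu)\le\|D\|^2,\qquad\langle Q_+,\nabla f(Q_+)+\nu I\rangle\le n\mu .$$

(c) If $\delta(Q;\Theta,\mu,\nu)<1$, then $\Sigma=\nabla f(Q)+\nu I\succ0$ and $\langle Q,\Sigma\rangle\le2n\mu$. Moreover,
$$f(Q)+\nu\operatorname{Tr}Q\le f(X)+\nu\operatorname{Tr}X+2n\mu\qquad\text{for all }X\succeq0 .$$

*Proof.* (a) The inner product of (4) with $\Delta/\mu$ is
$$\|D\|^2+\frac{\|L\Delta\|^2}{\mu}=\big\langle D,\ I-\mu^{-1}Q^{1/2}(L^*Y+\nu I)Q^{1/2}\big\rangle+\frac{\langle L\Delta,\,Y-r(Q)\rangle}{\mu}.$$
Apply the Cauchy–Schwarz inequality to the pair $(D,L\Delta/\sqrt\mu)$.

(b) We have $Q_+=Q^{1/2}(I+D)Q^{1/2}$. Since $f$ is quadratic, (4) says that $\nabla f(Q_+)+\nu I=\mu Q^{-1/2}(I-D)Q^{-1/2}$. The product of these two matrices is similar to $\mu(I-D^2)$, which gives both bounds.

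(c) The eigenvalues of $Q^{1/2}\Sigma Q^{1/2}$ lie in $(0,2\mu)$. The last inequality follows from convexity and $\langle\Sigma,X\rangle\ge0$. ∎

### C. Transport of Dual Feasible Points

In Lemma 3(a), changing $Y$ by $O(\eta)$ costs only $O(\eta/\sqrt\mu)$ in the second term. We use this freedom to make a *square root* of the dual matrix move by $O(\eta)$. The construction is motivated by Georgiou's identification of the positive solutions of equations like (1) with stationary state covariances [12]. In those terms, we drive the new model with the input that generates the old covariance.

**Proposition 1.** Let $\Theta_\star$ be regular, let $\Theta,\Theta'\in\mathcal B$, and put $\eta=\|\Theta'-\Theta\|$. If $L_\Theta^*Y\succeq0$, then there are $Y',J,J'$ such that
$$L_\Theta^*Y=JJ^\top,\qquad L_{\Theta'}^*Y'=J'J'^\top,$$
$$\|Y'-Y\|\le C\eta\|Y\|,\qquad\|J'-J\|\le C\eta\|Y\|^{1/2}.$$

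*Proof.* Let $J=(L_\Theta^*Y)^{1/2}$ and $N=I-BB^\dagger$. Multiplying (1) by $N$ on both sides gives $(NJ)(NJ)^\top=(NFJ)(NFJ)^\top$. By the polar decomposition, $NJU=NFJ$ for some orthogonal $U$. Therefore
$$JU=FJ+BV,\qquad V:=B^\dagger(JU-FJ),$$
and $\|J\|+\|V\|\le C\|Y\|^{1/2}$. Iterating this identity gives $J=\sum_{j\ge0}F^jBV(U^\top)^{j+1}$. Define
$$J'=\sum_{j\ge0}F'^jB'V(U^\top)^{j+1},\qquad\text{so that}\qquad J'U=F'J'+B'V.$$
Stability is uniform on $\mathcal B$, so $\sum_j\|F'^jB'-F^jB\|\le C\eta$. This proves the bound on $J'-J$.

Set
$$\tilde Y=2VJ^\top+VV^\top B^\top F^{-\top},\qquad\tilde Y'=2VJ'^\top+VV^\top B'^\top F'^{-\top}.$$
Expanding $(JU)(JU)^\top$ and $(J'U)(J'U)^\top$ and comparing with (1) shows that $L_\Theta^*\tilde Y=JJ^\top$ and $L_{\Theta'}^*\tilde Y'=J'J'^\top$. Also, $\|\tilde Y\|\le C\|Y\|$ and $\|\tilde Y'-\tilde Y\|\le C\eta\|Y\|$.

It remains to account for $Y-\tilde Y\in\ker L_\Theta^*$. On $\mathcal B$, both $P_\Theta$ and right multiplication by $F$ are invertible. Hence $L_\Theta$ has the rank of the map $\Pi\mapsto B^\top\Pi$ on $\mathbb S^n$, which depends only on $\operatorname{rank}B=\min(m,n)$. Since this rank is constant, the orthogonal projector $\mathcal P_\Theta$ onto $\ker L_\Theta^*$ is smooth in $\Theta$, and thus Lipschitz on $\mathcal B$. Take $Y'=\tilde Y'+\mathcal P_{\Theta'}(Y-\tilde Y)$. Then $L_{\Theta'}^*Y'=J'J'^\top$, and
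$$Y'-Y=(\tilde Y'-\tilde Y)+(\mathcal P_{\Theta'}-\mathcal P_\Theta)(Y-\tilde Y)$$
has norm at most $C\eta\|Y\|$. ∎

### D. Adaptive Learning with Online Data

#### 1) Outline of the algorithm

The trace term makes $Q=I$ centered when $\mu=\nu$ is large. For regular plants this term is then removed geometrically, as in infeasible-start methods [13]. A counter $\ell$ records restarts and raises the lower limit for $\mu$, so no constant of the plant has to be known.

> **Algorithm 1** (Self-starting adaptive IRL)
>
> Choose an integer $\ell\in[1,t_0]$ and set $(Q_{t_0},\mu_{t_0},\nu_{t_0})=(I,t_0,t_0)$. The mode at time $t$ is *fast* if $\chi(\Theta_t)\ge t^{-1/4}$, and *safe* otherwise. For $t=t_0+1,t_0+2,\dots$:
>
> 1. Update $\Lambda_t$, and update $\Theta_t$ by (2). Let $\theta_t=1-\dfrac1{16(\sqrt n+\|Q_{t-1}\|)}$.
> 2. In fast mode, set $\mu_t=\max\{\theta_t\mu_{t-1},\ell/t^2\}$ and $\nu_t=\theta_t\nu_{t-1}$. In safe mode, set $\mu_t=\nu_t=\max\{\theta_t\mu_{t-1},1/t\}$.
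> 3. If $F_t$ is stable and the mode is the same as at time $t-1$, solve (4) at $Q_{t-1}$ with data $(\Theta_t,\mu_t,\nu_t)$. If $\|D\|\le1/2$, accept $Q_t=Q_{t-1}+\Delta$.
> 4. If no step was accepted, *restart*: set $(Q_t,\mu_t,\nu_t)=(I,t,t)$ and increase $\ell$ by one.

Each iteration solves at most one Newton system, of order $n(n+1)/2$.

#### 2) Convergence analysis

**Theorem 1.** Under Assumption 1, there are constants $C_0,\ell_\star$ and a random time $T$, with
$$\mathbb P(T>s)\le C\exp(-cs^{1/5})\qquad\text{for all integers }s>t_0,$$
such that Algorithm 1 has the following properties.

(a) Suppose the plant is regular. At most $\ell_\star$ restarts occur after $T$, and none occurs if initially $\ell\ge\ell_\star$. Call $t$ *settled* if $t-\lceil C_0\log t\rceil\ge T$ and none of the last $\lceil C_0\log t\rceil$ iterations is a restart. Almost surely, all sufficiently large $t$ are settled. At every settled time, $S_t=\nabla f_t(Q_t)$ satisfies
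$$Q_t\succ0,\quad S_t\succ0,\quad\delta(Q_t;\Theta_t,\mu_t,0)\le\frac12,\quad\langle Q_t,S_t\rangle\le\frac{nT}{t^2}.$$

(b) Suppose the plant is not regular. No restart occurs after $T$, and for all $t\ge2T$ and $X\succeq0$,
$$f_t(Q_t)-f_t(X)\le\frac{2n+\operatorname{Tr}X}{t}.$$

*Proof.* Let $t_1$ be a constant, taken large enough for the finitely many requirements below. Let $T$ be the least integer $T\ge\max\{t_1,t_0+1\}$ such that $e_t\le t^{-2/5}$ for all $t\ge T$. Lemma 1 and a union bound give the tail estimate.

For $t\ge T$ we have $\Theta_t\in\mathcal B$. If the plant is regular, then $\chi(\Theta_t)\ge\chi(\Theta_\star)/2\ge t^{-1/4}$, so the mode is fast. Otherwise $\chi(\Theta_t)\le Ce_t<t^{-1/4}$, so the mode is safe.

**(i) Invariants.** By construction, $\ell\le t$ and $0<\nu_t\le\mu_t\le t$. When the mode is unchanged, the values computed in step 2 satisfy
$$\theta_t\mu_{t-1}\le\mu_t\le\mu_{t-1},\qquad\theta_t\nu_{t-1}\le\nu_t\le\nu_{t-1}.\tag{5}$$
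The two parameters differ only if the limit $\ell/t^2\le1$ has been reached since the latest start or restart. Hence at all times either $\nu_t=\mu_t$ or $\mu_t\le1$.

Furthermore,
$$\delta(Q_t;\Theta_t,\mu_t,\nu_t)\le1/4\qquad(t\ge T).\tag{6}$$
After an accepted step this is Lemma 3(b). After a restart, the left side equals $\|\nabla f_t(I)\|/t\le C/t$.

**(ii) Bounds for $Q_t$, $t\ge T$.** In the regular case, apply Lemma 3(c) with $X=0$. If $\nu_t=\mu_t\ge1$, it gives $\operatorname{Tr}Q_t\le C$. If $\mu_t\le1$, it gives $f_t(Q_t)\le C$, and then Lemma 2 yields $\operatorname{Tr}Q_t\le\langle Y_0,L_tQ_t\rangle\le C$. Thus
$$\|Q_t\|+\|r_t(Q_t)\|\le C.\tag{7}$$

In the other case, $\nu_t=\mu_t\ge1/t$. Take for $X$ a fixed element of $\mathcal Q$. Since $f_t(X)\le Ce_t^2$ by (3), we obtain
$$\|Q_t\|\le C(1+te_t^2)\le Ct^{1/5},\qquad\|r_t(Q_t)\|\le C(e_t+\sqrt{\mu_t}).\tag{8}$$

**(iii) Effect of updating the parameters.** Fix $t>T$. Write $Q=Q_{t-1}$, $\Theta=\Theta_{t-1}$, $\Theta'=\Theta_t$ and $\theta=\theta_t\ge15/16$. Let $\mu,\nu$ be the values computed in step 2.

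Let $E$ be the matrix whose norm defines $\delta(Q;\Theta,\mu_{t-1},\nu_{t-1})$. The corresponding matrix for $(\mu,\nu)$ is
$$\frac{\mu_{t-1}}{\mu}E+\Big(1-\frac{\mu_{t-1}}\mu\Big)I+\frac{\nu_{t-1}-\nu}{\mu}\,Q.$$
By (5) and (6),
$$\delta(Q;\Theta,\mu,\nu)\le\frac{\frac14+(1-\theta)(\sqrt n+\|Q\|)}{\theta}\le\frac13.\tag{9}$$

**(iv) Effect of updating the model.** Put $r=r_\Theta(Q)$ and $\eta=\|\Theta'-\Theta\|\le C/t$. Apply Lemma 3(a) to the model $\Theta'$ with $Y=r$. By (3) and (9),
$$\|D\|\le\frac13+C\eta\Big(\frac{\|Q\|\,\|r\|}{\mu}+\frac{1+\|Q\|}{\sqrt\mu}\Big).\tag{10}$$
If the plant is not regular, then (5), (8) and $\mu\ge1/t$ give $\|r\|/\mu\le Ct^{3/5}$. Hence $\|D\|\le1/3+Ct^{-1/5}\le1/2$, and the step is accepted.

For a regular plant, we claim that
$$\|D\|\le\frac13+C\Big(\frac\eta{\sqrt\mu}+\frac{\eta^2}\mu\Big).\tag{11}$$
If $\mu\ge1$, this follows from (7) and (10). Suppose $\mu<1$, and put $Y=r+\nu Y_0$, with $Y_0$ from Lemma 2 for the model $\Theta$. Then $\|Y\|\le C$. By (7), (9) and Lemma 3(c),
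$$L_\Theta^*Y\succeq\nabla f_\Theta(Q)+\nu I\succ0,\qquad\langle Q,L_\Theta^*Y\rangle\le2n\mu+C\nu\le C\mu .$$
Take $Y',J,J'$ from Proposition 1. Since $\|Q^{1/2}J\|^2=\langle Q,L_\Theta^*Y\rangle$,
$$\begin{aligned}\|Q^{1/2}(J'J'^\top-JJ^\top)Q^{1/2}\|&\le2\|Q^{1/2}J\|\,\|Q^{1/2}(J'-J)\|+\|Q^{1/2}(J'-J)\|^2\\&\le C(\eta\sqrt\mu+\eta^2).\end{aligned}$$
The matrix $\hat Y=Y'-\nu Y_0$ satisfies
$$L_{\Theta'}^*\hat Y-\nabla f_\Theta(Q)=J'J'^\top-JJ^\top-\nu(L_{\Theta'}^*-L_\Theta^*)Y_0,$$
$$\|\hat Y-r_{\Theta'}(Q)\|\le\|Y'-Y\|+\|r-r_{\Theta'}(Q)\|\le C\eta .$$
Apply Lemma 3(a) to $\Theta'$ with $\hat Y$. Together with (9) and $\nu\le\mu<1$, this proves (11).

Since $\mu\ge\ell/t^2$, we have $\eta/\sqrt\mu\le C/\sqrt\ell$. So there is an integer $\ell_\star$ such that the step is accepted whenever $\ell\ge\ell_\star$. This proves the claims about restarts, and it follows that all large $t$ are settled. Choosing $t_1\ge\ell_\star$ also ensures that $\ell\le T$ at all times.

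**(v) Decay of the gap.** In the regular case, (7) gives $\theta_j\le\bar\theta<1$ for $j>T$, with $\bar\theta$ constant. For $t_1$ large, $\bar\theta/(j-1)^2\le1/j^2$ for these $j$. If $s\ge T$ and no restart occurs in $(s,t]$, induction gives
$$\mu_t\le\max\{s\bar\theta^{\,t-s},\ \ell/t^2\},\qquad\nu_t\le s\bar\theta^{\,t-s}.$$
Take $C_0=4/\log(1/\bar\theta)$. At a settled time we then have $\mu_t=\ell/t^2$ and $\nu_t\le t^{-3}$. Consequently,
$$\delta(Q_t;\Theta_t,\mu_t,0)\le\frac14+\frac{\nu_t\|Q_t\|}{\mu_t}\le\frac14+\frac Ct\le\frac12,$$
which implies $S_t\succ0$. Lemma 3(b) gives $\langle Q_t,S_t\rangle\le n\mu_t\le nT/t^2$.

In the other case, (8) gives $1-\theta_j\ge cj^{-1/5}\ge1/j$ for $j>T$. The same induction yields
$$\mu_t\le\max\{T\exp(-c(t-T)t^{-1/5}),\ 1/t\}.$$
For $t\ge2T$ this means $\mu_t=\nu_t=1/t$, and (b) follows from Lemma 3(c). ∎

**Remark 2.** Part (a) uses only that $\Theta_t\in\mathcal B$ and $\|\Theta_t-\Theta_{t-1}\|\le C/t$. If the noise is small enough to keep $\Theta_t$ in $\mathcal B$, it holds for arbitrary bounded disturbances, with deterministic $T$. If the plant fails to be regular only because $B_\star$ is rank deficient, Lemma 2 bounds the minimizers of $f_t$. Part (b) then gives $f_t(Q_t)-\min_{Q\succeq0}f_t=O(1/t)$.

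**Remark 3.** As printed, [1, Thm. 2] also requires a root $\theta\le1/2$ of $n(1-\theta)^2+(1-\theta)/4+1/32=a\theta^2$, for some $a\in(0,1/2]$. No such root exists, so the barrier schedule there has to be shifted for the theorem to apply. Our comparison is with the intended $O(1/t)$ result.

When a positive definite cost exists, more is true. The projection used below is in the spirit of the finite termination procedure of [14].

**Corollary 1.** Suppose the plant is regular and $\mathcal Q$ contains some $Q^\circ\succ0$. Then, almost surely,
$$f_t(Q_t)-\min_{Q\succeq0}f_t=O(t^{-4}),$$
and for all large $t$ the matrix $Q_t-L_t^\dagger r_t(Q_t)$ is a positive definite exact minimizer of $f_t$.

*Proof.* The rank of $L_\Theta$ is constant on $\mathcal B$, so $L_t^\dagger$ is bounded. The matrices $X_t=Q^\circ-L_t^\dagger r_t(Q^\circ)$ minimize $f_t$ over $\mathbb S^n$ and tend to $Q^\circ$. By convexity, $\langle S_t,X_t\rangle\le\langle S_t,Q_t\rangle\le n\mu_t$, so $\|S_t\|=O(\mu_t)$.

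Since $Q_t^{1/2}S_tQ_t^{1/2}\succeq\mu_tI/2$, the smallest eigenvalue of $Q_t$ stays away from zero. Finally, $L_t^\dagger r_t(Q_t)=(L_t^*L_t)^\dagger S_t=O(t^{-2})$, and the optimality gap equals $\frac12\|L_tL_t^\dagger r_t(Q_t)\|^2$. ∎

## IV. Accuracy on the True Plant

Theorem 1 concerns the estimated loss $f_t$. We now turn it into bounds for the gain and the cost. In this section, $A,B,F,L,r$ refer to the true plant.

### A. Error Bounds for the Gain and the Cost

The residual controls the gain linearly. The proof is in Appendix A.

**Proposition 2.** If $Q\succeq0$ and $(1+\|Q\|)\|r(Q)\|\le c$, then $K(Q)$ exists and $\|K(Q)-K\|\le2\|r(Q)\|$.

The cost is more sensitive. Let $Q^\circ\in\mathcal Q$ have maximal rank, and let $\mathcal N=\ker Q^\circ\subseteq\mathbb C^n$. Since $\mathcal Q$ is convex, all of its elements vanish on $\mathcal N$. The next lemma, proved in Appendix B, describes this subspace.

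**Lemma 4.** We have $\mathcal N\subseteq\operatorname{im}F$. Moreover, there is $G\in\mathbb C^{m\times n}$ such that $F+BG$ leaves $\mathcal N$ invariant and all eigenvalues of $(F+BG)|_{\mathcal N}$ have modulus one.

**Definition 2.** The *index* $k$ is $0$ if $\mathcal N=\{0\}$. Otherwise it is the size of the largest Jordan block of $(F+BG)|_{\mathcal N}$, minimized over the matrices $G$ of Lemma 4. Put $\alpha_0=1$ and $\alpha_k=1/(2k)$ for $k\ge1$.

Appendix B also shows that $k\le\max\{1,n-1\}$. Spectrum on the stability boundary plays a related role in the classical theory of Riccati equations and their perturbations [15], [16].

We use the following form of Kalman's frequency identity [2]. Let $X=\Pi-F^\top\Pi F$ with $\Pi\in\mathbb S^n$, so that $LX=B^\top\Pi F$. If $|z|=1$ and $zg=Fg+Bu$, then expanding $g^*\Pi g=(Fg+Bu)^*\Pi(Fg+Bu)$ gives
$$g^*Xg=2\operatorname{Re}\big(u^*(LX)g\big)+u^*B^\top\Pi Bu.\tag{12}$$

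**Theorem 2.** For every $\rho>0$ there is $C_\rho$ such that
$$\operatorname{dist}(Q,\mathcal Q)\le C_\rho\|r(Q)\|^{\alpha_k}\qquad\text{whenever }Q\succeq0,\ \|Q\|\le\rho .$$

*Proof.* Constants in this proof may depend on $\rho$. Put $\varepsilon=\|r(Q)\|$. It suffices to treat small $\varepsilon>0$.

**(i) $Q$ is small on $\mathcal N$.** Suppose $k\ge1$, and choose $G$ attaining the index. Let $v_0,\dots,v_{d-1}\in\mathcal N$, with $d\le k$, be a Jordan chain:
$$(F+BG)v_j=\lambda v_j+v_{j-1},\qquad v_{-1}=0,\quad|\lambda|=1.$$
The polynomial $p(z)=\sum_{j<d}(z-\lambda)^jv_j$ satisfies $(zI-F-BG)p(z)=(z-\lambda)^dv_{d-1}$. For $|z|=1$, set
$$u=Gp(z),\qquad g=p(z)-(z-\lambda)^d(zI-F)^{-1}v_{d-1}.$$
Then $zg=Fg+Bu$. By Lemma 4, $Bu=(F+BG)p(z)-Fp(z)$ lies in $\operatorname{im}F$, so $Bu=FF^\dagger Bu$.

Apply (12) to $X=Q-Q^\circ$, for which $LX=r(Q)$. The last term becomes $u^*r(Q)F^\dagger Bu$, and therefore $|g^*Xg|\le C\varepsilon$. Since $Q^\circ p(z)=0$ and $\|g-p(z)\|\le C|z-\lambda|^d$, we obtain
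$$\|Q^{1/2}p(z)\|\le C\big(|z-\lambda|^d+\sqrt\varepsilon\big).$$
Put $s=\varepsilon^{1/(2d)}$ and evaluate at $z_l=\lambda e^{\mathrm ils}$, $l=1,\dots,d$. With $\zeta_l=(z_l-\lambda)/s$, this reads
$$\Big\|\sum_{j<d}\zeta_l^{\,j}\,s^jQ^{1/2}v_j\Big\|\le Cs^d .$$
As $s\to0$, the nodes $\zeta_l$ tend to the distinct numbers $\mathrm il\lambda$, so their Vandermonde matrix has a bounded inverse. Hence $\|Q^{1/2}v_j\|\le Cs^{d-j}\le C\varepsilon^{1/(2k)}$.

The chains of a Jordan basis span $\mathcal N$. If $N$ is the real orthogonal projector onto $\ker Q^\circ$, it follows that $\|QN\|\le C\varepsilon^{\alpha_k}$. This also holds for $k=0$, where $N=0$.

**(ii) Correction within the face.** Let $Q'=(I-N)Q(I-N)\succeq0$. By (i), both $\|Q'-Q\|$ and $\|r(Q')\|$ are at most $C\varepsilon^{\alpha_k}$.

The matrix $Q'-Q^\circ$ belongs to the fixed subspace $\mathcal V=\{X\in\mathbb S^n:XN=0\}$, and $L(Q'-Q^\circ)=r(Q')$. So there is $E\in\mathcal V$ with $LE=-r(Q')$ and $\|E\|\le C\varepsilon^{\alpha_k}$. Since $Q^\circ$ is positive definite on $\operatorname{im}(I-N)$, we have $E+aQ^\circ\succeq0$ for some $0\le a\le C\|E\|$. The matrix $(Q'+E+aQ^\circ)/(1+a)$ lies in $\mathcal Q$ and is within $C\varepsilon^{\alpha_k}$ of $Q$. ∎

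### B. Convergence of the Learned Cost

**Theorem 3.** Under Assumption 1, for every plant, Algorithm 1 satisfies
$$\|r(Q_t)\|=O_{\mathbb P}(t^{-1/2}),\qquad\|K(Q_t)-K\|=O_{\mathbb P}(t^{-1/2}),\qquad\operatorname{dist}(Q_t,\mathcal Q)=O_{\mathbb P}(t^{-\alpha_k/2}).$$
For a regular plant, these bounds also hold almost surely with $t$ replaced by $t/\log t$.

*Proof.* For a regular plant and a settled time $t$, Theorem 1 and convexity give
$$f_t(Q_t)\le f_t(Q^\circ)+nT/t^2\le C(e_t^2+1/t).$$
By (3) and (7), $\|Q_t\|\le C$ and $\|r(Q_t)\|\le C(e_t+t^{-1/2})$.

For any other plant and $t\ge2T$, we have $\mu_t=1/t$. Then (3) and (8) give
$$\|Q_t\|\le C(1+te_t^2),\qquad\|r(Q_t)\|\le C(1+te_t^2)(e_t+t^{-1/2}).$$

In both cases the condition on $t$ holds with probability tending to one, and $te_t^2=O_{\mathbb P}(1)$ by Lemma 1. Thus $\|Q_t\|=O_{\mathbb P}(1)$ and $\|r(Q_t)\|=O_{\mathbb P}(t^{-1/2})$. Proposition 2 and Theorem 2 give the other two bounds. The almost sure statement follows in the same way, because Lemma 1 and the Borel–Cantelli lemma give $e_t=O(\sqrt{\log t/t})$. ∎

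## V. Examples Showing Sharpness

### A. The Duality Gap

Take $n=m=1$ and $K=3/2$. For a model with $BF\neq0$,
$$r_\Theta(Q)=\frac{BF}{1-F^2}\big(Q-q(\Theta)\big),\qquad q(\Theta)=\frac{K(1-F^2)}{BF}-K^2.\tag{13}$$
Let $A_\star=2$ and $B_\star=1$. This plant is regular, and $\mathcal Q=\{0\}$. Let $x_0=0$, let $w_t=\pm1/2$ be independent and symmetric, and apply $u_t=-2x_t+d_t$, where $d_t$ repeats the pattern $1,1,-1,-1$.

**Proposition 3.** These data satisfy Assumption 1. Fix $\omega>1$. Almost surely, there is no positive sequence $(Q_t,\mu_t)$ with duality gap $o(t^{-2})$ such that, for all large $t$,
$$\delta(Q_t;\Theta_t,\mu_t,0)\le1/2,\qquad\omega^{-1}\le Q_{t+1}/Q_t\le\omega .$$

The proof is in Appendix C. The statement covers methods that stay near the central path and take bounded steps in the barrier metric. It does not restrict methods that solve each program afresh.

### B. The Statistical Rates

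Now let the noise coordinates be independent over time and of each other, with density $a^{-1}\cos^2(\pi w/2a)$ on $[-a,a]$. Fix $M$ and the initial state. Allow any causal input rule that keeps $\|z_j\|\le M$ for the two plants being compared, such as $u=-Kx$ plus a bounded probing signal when $M$ is large enough.

**Proposition 4.** For each $k\ge0$ there are a gain $K$ and a regular plant $\Theta_\star$ of index $k$ with the following property. For every large $t$, there is a plant $\Theta'$ with $\|\Theta'-\Theta_\star\|=O(t^{-1/2})$ for which $K$ is also optimal, and every estimator $\hat Q$ based on $t$ transitions satisfies
$$\max_{\Theta\in\{\Theta_\star,\Theta'\}}\mathbb P_\Theta\Big(\operatorname{dist}\big(\hat Q,\mathcal Q(\Theta)\big)\ge c\,t^{-\alpha_k/2}\Big)\ge\frac14 .$$
Here $\mathcal Q(\Theta)$ is the solution set for the plant $\Theta$. For $k=0$, the same bound holds for $\|r_\Theta(\hat Q)\|$. The exponent $\alpha_k$ in Theorem 2 cannot be increased for $\Theta_\star$.

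The proof is in Appendix D. Thus no estimator improves the cost rates of Theorem 3 uniformly over $O(t^{-1/2})$-neighborhoods of these plants.

## VI. Conclusion

For regular plants, one Newton step per sample tracks the data-driven ILQR problem with duality gap $O(1/t^2)$, at any noise level and without a prepared starting point. The improvement rests on the fact that dual feasible matrices can be moved between nearby models with a Lipschitz change of their square roots. For every plant, the same recursion recovers the gain at the parametric rate, and the cost at a rate determined by the zero dynamics. The expert gain was taken as exact and the control weight as known. Relaxing these two conditions is left open.

## Appendix

### A. Proof of Proposition 2

Write $r=r(Q)$. For $\|E\|\le2\|r\|$ and $c$ small, the matrices $F_E=F-BE$ are uniformly stable. Let $P_E\succeq0$ solve
$$P_E=Q+(K+E)^\top(K+E)+F_E^\top P_EF_E .$$
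Subtracting the equation for $E=0$ gives
$$P_E-P_0=\sum_{j\ge0}(F_E^\top)^j\big[E^\top(I+B^\top P_0B)E-E^\top r-r^\top E\big]F_E^j,$$
so $\|P_E-P_0\|\le C(1+\|Q\|)\|r\|^2$. The continuous policy improvement map
$$\Gamma(E)=(I+B^\top P_EB)^{-1}(B^\top P_EF-K)$$
therefore satisfies $\|\Gamma(E)\|\le\|r\|+C(1+\|Q\|)\|r\|^2\le2\|r\|$. By Brouwer's theorem it has a fixed point $E$. At that point $(I+B^\top P_EB)(K+E)=B^\top P_EA$, so $P_E$ is the stabilizing Riccati solution and $K(Q)=K+E$. ∎

### B. Proof of Lemma 4

We use one observation three times. Suppose $\Pi\in\mathbb S^n$ satisfies $B^\top\Pi F=0$, and that for some $y\in\mathbb C^n$, $a>0$ and $b\ge0$,
$$x^\top(\Pi-F^\top\Pi F)x\ge a|y^*x|^2-b\,x^\top Q^\circ x\qquad(x\in\mathbb R^n).\tag{14}$$
Then $Q^\circ+(\Pi-F^\top\Pi F)/(1+b)$ belongs to $\mathcal Q$. It therefore vanishes on $\mathcal N$, which forces $y\perp\mathcal N$. Note also that any $h\perp\mathcal N$ satisfies $|h^*x|^2\le b\,x^\top Q^\circ x$ for some $b$.

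First, let $y$ be real with $y^\top F=0$. Then $\Pi=yy^\top$ satisfies (14), so $y\perp\mathcal N$. Hence $\mathcal N\subseteq\operatorname{im}F$.

Second, let $h$ be real and orthogonal to $\mathcal N+\operatorname{im}B$. Then $\Pi=-hh^\top$ satisfies (14) with $y=F^\top h$, so $h\perp F\mathcal N$. Hence $F\mathcal N\subseteq\mathcal N+\operatorname{im}B$, and there is $G_0$ such that $F_0=F+BG_0$ leaves $\mathcal N$ invariant.

Third, consider the system $F_0|_{\mathcal N}$ with input space $\mathcal N\cap\operatorname{im}B$, and let $\lambda$ be an uncontrollable eigenvalue. It has a left eigenvector, which is a nonzero functional on $\mathcal N$ that vanishes on $\mathcal N\cap\operatorname{im}B$. Extend this functional to $y^*$ on $\mathbb C^n$ with $y^*B=0$. Then $y^*F=\lambda y^*+h^*$ for some $h\perp\mathcal N$.

Suppose $|\lambda|\ne1$. Let $\sigma$ be the sign of $1-|\lambda|^2$, and take $\Pi=\sigma\operatorname{Re}(yy^*)$. For real $x$,
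$$x^\top(\Pi-F^\top\Pi F)x=\sigma\big(|y^*x|^2-|\lambda y^*x+h^*x|^2\big)\ge\tfrac12\big|1-|\lambda|^2\big|\,|y^*x|^2-C|h^*x|^2 .$$
So (14) holds and $y\perp\mathcal N$, a contradiction. All uncontrollable eigenvalues therefore have modulus one. Pole placement moves the others to distinct points of the unit circle, which proves the lemma.

If $\mathcal N\ne\mathbb C^n$, then $k\le\dim\mathcal N\le n-1$. If $\mathcal N=\mathbb C^n$, an uncontrollable eigenvalue would also be an eigenvalue of the stable matrix $F$. So there is none, and $k=1$. ∎

### C. Proof of Proposition 3

The data satisfy $x_{t+1}=d_t+w_t$. Use the regressor $(x_t,d_t)$, which is an invertible linear image of $z_t$. The corresponding parameters are $(A-2B,B)$.

For $t\ge1$, two consecutive regressors have determinant of modulus $|x_t|+|x_{t+1}|\ge1$. As the data are bounded, Assumption 1 holds. The sample covariance of the regressors tends almost surely to $\operatorname{diag}(5/4,1)$. In these parameters, the gradient of $q$ at the true plant is $(-15/2,-6)$.

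Put $q_t=q(\Theta_t)$. By (2), almost surely,
$$t(q_{t+1}-q_t)=-6(x_t+d_t)w_t+o(1),\qquad\text{so}\qquad\liminf_t\,t|q_{t+1}-q_t|\ge3/2.\tag{15}$$

We use the law of the iterated logarithm [17]: a martingale with bounded increments and predictable variance $V_t\to\infty$, divided by $\sqrt{2V_t\log\log V_t}$, has upper limit $1$ and lower limit $-1$ almost surely. It gives $e_t=O(\sqrt{\log\log t/t})$, and a Taylor expansion yields
$$tq_t=-6\sum_{j<t}(x_j+d_j)w_j+o\big(\sqrt{t\log\log t}\big).$$
Since $|x_j+d_j|\ge1/2$, a second application shows that $tq_t$ has upper limit $+\infty$ and lower limit $-\infty$.

Suppose a sequence as in the statement exists. Centrality and (13) give $0<Q_t(Q_t-q_t)=o(t^{-2})$. With $q_t^+=\max\{q_t,0\}$, we have $(Q_t-q_t^+)^2\le Q_t(Q_t-q_t)$. Hence $y_t:=tQ_t=tq_t^++o(1)$, and $y_t$ crosses every level $b>0$ from below infinitely often.

Just after such a crossing, $y_t\in[b,2\omega b]$ and $y_{t+1}\in[b/\omega,4\omega^2b]$. For large $t$, both $q_t$ and $q_{t+1}$ are then positive, and $t|q_{t+1}-q_t|\le4\omega^2b+o(1)$. For small $b$ this contradicts (15). ∎

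### D. Proof of Proposition 4

**(i) Reduction to two plants.** We use Le Cam's two-point method [18]. The square root of the noise density is Lipschitz with compact support. Its Hellinger affinity with a shift by $v$ is therefore at least $1-C\|v\|^2$.

Let $\|\Theta'-\Theta_\star\|\le c_0t^{-1/2}$. Successive conditioning shows that the two laws of the data have affinity at least $(1-Cc_0^2M^2/t)^t$. For small $c_0$ this exceeds $0.9$, so their total variation distance is at most $\sqrt{1-0.81}<1/2$. If the two solution sets are at distance at least $2b$, every estimator then has error at least $b$, with probability at least $1/4$, under one of the plants.

It remains to find, for small $\varepsilon$, a plant within $O(\varepsilon)$ of $\Theta_\star$ whose solution set is at distance at least $c\varepsilon^{\alpha_k}$ from $\mathcal Q(\Theta_\star)$.

For $k=0$, use (13) with $B=1$, $A_\star=7/4$ and $A'=7/4+\varepsilon$. Here $q(\Theta_\star)=27/8>0$ and $\partial q/\partial A\ne0$. The residual is a nonzero multiple of $Q-q$, so all the claims for $k=0$ follow.

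**(ii) The plant for $k\ge1$.** Let $n=k+2$ and $m=2$, and write $\mathbf e_j$ for the standard basis vectors. Take
$$A=\operatorname{diag}(A_1,2),\qquad B=[\mathbf e_{n-1}\ \ \mathbf e_n],$$
where $A_1$ is the companion matrix of $(z-2)^{k+1}$ with ones on the superdiagonal. For any closed-loop matrix $F$ of this plant, $(zI-F)g\in\operatorname{im}B$ exactly when the first $k+1$ entries of $g$ are proportional to $(1,z,\dots,z^k)$. Put $g(z,y)=(1,z,\dots,z^k,y)^\top$.

By the Fejér–Riesz theorem, there is a real polynomial $\beta$ of degree $k$, with all roots in the open unit disc, such that
$$|\beta(z)|^2=|z-1|^{2k}+\varepsilon\qquad(|z|=1).$$
Define $h_0,h_1\in\mathbb R^n$ by
$$h_0^\top g(z,y)=(z-1)^k,\qquad h_1^\top g(z,y)=\beta(z)+\varepsilon y,$$
and let $Q^{(i)}=h_ih_i^\top$. The plant is controllable and $A$ has no eigenvalue on the unit circle, so both weights have stabilizing Riccati solutions. Set $K=K(Q^{(0)})$ and $K_1=K(Q^{(1)})$. The plant $\Theta_\star=[A\ B]$ is regular.

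Let $P$ be the Riccati solution for $Q^{(0)}$. The equation $P=Q^{(0)}+K^\top K+F^\top PF$ shows that $\ker P$ is $F$-invariant and that $F=A$ on it. Since $F$ is stable and $A$ has only the eigenvalue $2$, we get $P\succ0$. Hence $K=B^\top PF$ has rank two.

**(iii) Each weight is determined by its gain.** Suppose $Q\succeq0$ has the same gain as $Q^{(i)}$. The corresponding closed-loop matrix is nonsingular, so the matrix $\Pi$ associated with $Q-Q^{(i)}$ in (12) satisfies $B^\top\Pi=0$. Thus
$$\|Q^{1/2}g(z,y)\|=|h_i^\top g(z,y)|\qquad(|z|=1,\ y\in\mathbb C).$$
For $i=1$, $Q$ annihilates the vectors $g(z,-\beta(z)/\varepsilon)$, which span $h_1^\perp$. For $i=0$, $Q$ annihilates $\mathbf e_n$ and the derivatives $\partial_z^jg(1,0)$, $j<k$, which together span $h_0^\perp$. In both cases $Q$ is a multiple of $Q^{(i)}$, and the displayed identity gives $Q=Q^{(i)}$.

**(iv) The weights are far apart.** Let $\beta_k$ be the leading coefficient of $\beta$, and let $s=\varepsilon^{1/(2k)}$. Jensen's formula and the bound $|e^{\mathrm i\phi}-1|\le|\phi|$ give
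$$\log\beta_k^2=\frac1{2\pi}\int_{-\pi}^{\pi}\log\Big(1+\frac{\varepsilon}{|e^{\mathrm i\phi}-1|^{2k}}\Big)d\phi\ge\frac{s\log2}{\pi}.$$
Comparing the $(k+1,k+1)$ entries yields $\|Q^{(1)}-Q^{(0)}\|\ge\beta_k^2-1\ge c\varepsilon^{1/(2k)}$.

**(v) The gains are close.** Let $\Xi(z)=(zI-F)^{-1}B=\sum_{j\ge0}F^jBz^{-j-1}$. The first $k+1$ entries of each vector $\Xi(z)u$ are proportional to $(1,\dots,z^k)$. Hence
$$\Xi(z)^*(Q^{(1)}-Q^{(0)})\,\Xi(z)=O(\varepsilon)$$
uniformly on the unit circle. By (12), the Fourier coefficient of $z^{-j-1}$ in this function is $r(Q^{(1)})F^jB$. Controllability gives $r(Q^{(1)})=O(\varepsilon)$, and Proposition 2 gives $K_1-K=O(\varepsilon)$.

Together with (iii) and (iv), this shows that no error bound with exponent larger than $1/(2k)$ holds for $\Theta_\star$. By Theorem 2, its index is at least $k$. Conversely, feedback can turn $A_1$ into the companion matrix of $z(z-1)^k$ and the last diagonal entry of $A$ into $-1$. The subspace $\mathcal N=h_0^\perp$ is then invariant, with Jordan blocks of sizes $k$ and $1$ at the eigenvalues $1$ and $-1$. So the index equals $k$.

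**(vi) The second plant.** For small $\varepsilon$, $K_1$ has rank two. The matrix $R=I+K_1^\dagger(K-K_1)$ satisfies $R=I+O(\varepsilon)$ and $K_1R=K$. Let
$$\Theta'=[R^{-1}AR\ \ R^{-1}B]=\Theta_\star+O(\varepsilon).$$
By (iii) and this change of coordinates, the solution set of $\Theta'$ for the gain $K$ is $\{R^\top Q^{(1)}R\}$. By (iv), it lies at distance at least $c\varepsilon^{1/(2k)}$ from $\mathcal Q(\Theta_\star)=\{Q^{(0)}\}$. Taking $\varepsilon$ to be a small multiple of $t^{-1/2}$ completes the proof. ∎
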